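\documentclass[12pt]{article}
\usepackage{amsfonts, amssymb, amsthm, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}

\begin{document}

\title{On the Sharp Cubic Bound for the Rate of Convergence of Finite Homogeneous Queues with State-independent Batch Intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study homogeneous continuous-time Markov chains on $\{0,\dots,S\}$ whose transition intensities depend only on the size and the direction of the jump. They describe finite Markovian queues with batch arrivals and batch services. Let the sum $\nu$ of the intensities of single arrivals and single services be positive. It is shown that the distance between any two distributions of the chain is halved within time $C(S+1)^3/\nu$, where $C$ is an absolute constant. All the other intensities are arbitrary: no monotonicity, reversibility, load condition or limit on the batch size is needed. The exponent $3$ cannot be lowered, since there are such chains with decay parameter of order $\nu/S^3$. For monotone intensities the decay parameter is at least $\nu/(S(S+1))$. The proofs rely on maximum principles for sums over intervals of states. Stability bounds for inhomogeneous perturbations are obtained as a corollary.

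\bigskip

\section{Introduction}

This paper is concerned with the question of how slowly a finite Markovian queue with batches can approach its limiting regime. Let $\{X(t),\ t\ge0\}$ be a homogeneous continuous-time Markov chain on $\X=\{0,1,\dots,S\}$, $1\le S<\infty$, with the transition intensities
\begin{equation}
q_{i,i+k}=a_k\quad(1\le k\le S-i),\qquad q_{i,i-k}=b_k\quad(1\le k\le i), \label{class}
\end{equation}
where $a_k$ and $b_k$ are arbitrary non-negative numbers. One can think of $X(t)$ as the number of customers in a system of capacity $S$. Groups of $k$ customers arrive with intensity $a_k$ and are lost if they do not fit. Groups of $k$ customers are served with intensity $b_k$ whenever at least $k$ are present. These are the finite homogeneous chains of class (iv) in the classification of Zeifman et al.\ \cite{Three}. They include the finite homogeneous chains of the other three classes (birth-death, batch arrivals only, batch services only) with state-independent intensities.

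Denote by $Q$ the intensity matrix, by $A$ its transpose and by $\|\cdot\|$ the $l_1$-norm. The difference $\vy(t)=\vp^*(t)-\vp^{**}(t)$ of two distributions of the chain has zero sum and solves the forward Kolmogorov system $\frac{d}{dt}\vy=A\vy$. The {\it decay parameter} $\alpha^*$ is the least real part of an eigenvalue of $-A$ on the zero-sum vectors. Let $t^*$ be the least time such that $\|\vy(t^*)\|\le\frac12\|\vy(0)\|$ for every $\vy(0)$ with zero sum. Since $\|\vy(t)\|$ does not increase,
\begin{equation}
\|\vy(t)\|\le2^{-\lfloor t/t^*\rfloor}\|\vy(0)\|,\qquad \alpha^*\ge\frac{\ln2}{t^*}. \label{half}
\end{equation}

The main contribution of the paper is the exact order of the slowest convergence in the whole class \eqref{class}. Put $\nu=a_1+b_1$ and assume that $\nu>0$. Theorems~\ref{main} and~\ref{sharp} show that, up to absolute constant factors,
\begin{equation}
\sup\,\nu t^*\asymp S^3,\qquad \inf\,\frac{\alpha^*}{\nu}\asymp S^{-3}, \label{result}
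\end{equation}
where the extrema are taken over all intensities with $\nu>0$. Thus state-independent batches, however large or intensive, cannot make the convergence exponentially slow. They can, however, make it slower by a factor of order $S$ than in the critically loaded $M/M/1/S$ queue. Neither assumption can simply be dropped. If $\nu=0$, the chain may preserve parity. If the intensities depend on the state, then even a birth-death process with intensities $1$ and $2$, drifting away from the middle, has an exponentially small decay parameter.

The earlier bounds for this class are based on the matrix $B^*$ which governs the tail sums $\sum_{i\ge k}y_i(t)$. If $a_k$ and $b_k$ do not increase in $k$, then $B^*$ is essentially non-negative, and the logarithmic norm gives two-sided bounds \cite{ZK,Z2018}. For non-monotone intensities, quadratic Lyapunov functions and differential inequalities with sign-dependent weights were proposed in \cite{Three}; see also \cite{ZSS} for countable chains with bounded batches. The weights have to be found separately for each chain, and \cite{Three} concludes that in some cases none of the three methods performs well.\footnote{Sign-dependent weights require care. For the chain with $a_1=\lambda$, $b_S=b$ and no other jumps, Section~5 of the arXiv version of \cite{Three} states the rate $\lambda(1-\eps)$ for every $\eps\in(0,1)$. This cannot hold for $b=\lambda$ and $S\ge4$, because the chain is then a directed cycle with $\alpha^*=\lambda(1-\cos\frac{2\pi}{S+1})$. We do not use that method.}

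If $a_k=b_k$ for all $k$, the uniform distribution is reversible, and a comparison of Dirichlet forms gives $\alpha^*\ge\nu(1-\cos\frac{\pi}{S+1})$. This is a discrete counterpart of the Payne--Weinberger inequality \cite{PW}; finer bounds for reversible long-range walks can be found in \cite{Jara}. Without symmetry this comparison is unavailable, because batches change the stationary distribution. To our knowledge, no polynomial bound valid for the whole class \eqref{class} has been published.

Our method replaces the tail sums by the sums over all intervals of states and applies the maximum principle to the extremal interval of each length. It draws on several known ideas. An interval whose length performs a random walk appears in the set-valued duality of Diaconis and Fill \cite{DF}. Lemma~\ref{two} adapts the two-point maximum principle, which is the analytic form of the coupling method \cite{Chen,AC}. The study of complex eigenvalues through the convex hull of the coordinates of an eigenvector, used in Lemma~\ref{rot}, goes back to Dmitriev and Dynkin \cite{DD}.

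In the next section the action of $Q$ on interval sums is written out. In section~3 we bound the inverse of $Q$. In section~4 we treat oscillating solutions and prove the upper bound in \eqref{result}. The example which shows its sharpness is given in section~5. Section~6 contains final remarks.

\section{Explicit form of the generator on window sums}

Put $n=S+1$, $c_k=a_k$ and $c_{-k}=b_k$ for $1\le k\le S$. For a function $f$ on $\X$,
$$
Qf(x)=\sum_{k:\ x+k\in\X}c_k\left(f(x+k)-f(x)\right).
$$
We write $\|f\|_\infty=\max_x|f(x)|$ and $\osc f=\max_{x,y}|f(x)-f(y)|$. By a change of the time scale we assume {\it in all lemmas, and in the proofs of Theorems~\ref{osc} and~\ref{main} and Corollary~\ref{mono}}, that $\nu=1$.

A {\it window} is a set of consecutive states, possibly empty, and $|I|$ is the length of a window $I$. An {\it end window} contains $0$ or $S$. An {\it inner window} is non-empty and contains neither of them. Put $f(I)=\sum_{x\in I}f(x)$ and $I_k=\{x\in I:\ x+k\in\X\}$. Then
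\begin{equation}
(Qf)(I)=\sum_kc_k\left(f(I_k+k)-f(I_k)\right). \label{win}
\end{equation}
For an inner window $I$, each term of \eqref{win} with $I_k\ne\emptyset$ is of one of three kinds.
\begin{enumerate}
\item {\it Unit jump}: $k=\pm1$. Here $I_k=I$ and
\begin{equation}
f(I+k)-f(I)=f\bigl(I\cup(I+k)\bigr)+f\bigl(I\cap(I+k)\bigr)-2f(I). \label{unit}
\end{equation}
The union and the intersection are windows of lengths $|I|+1$ and $|I|-1$.
\item {\it Translation}: $|k|\ge2$ and $I_k=I$. Here $I+k$ is a window of length $|I|$.
\item {\it Break}: $\emptyset\ne I_k\ne I$. Here $I\setminus I_k$ is a window and $I_k+k$ is an {\it end} window. Indeed, $I_k$ contains $S-k$ if $k>0$, and contains $-k$ if $k<0$.
\end{enumerate}
Below, translations and breaks will always have a favourable sign. This is why their intensities do not enter the bounds.

\section{Upper bounds using the maximum principle}

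We first show that a function with small $Qf$ comes close to its minimum, on the average, on some end window.

\begin{lemma}\label{end}
Let $f$ be real, let $Qf\le\eta$ with $\eta\ge0$, and put $\delta=\eta S(S+1)/2$. Then there is an end window $W$ such that $f(W)\le|W|(\min f+\delta)$.
\end{lemma}

\noindent{\bf Proof.} We may assume that $\min f=0$. Suppose that $f(W)>\delta|W|$ for every end window $W$. Put
$$
m_\ell=\min_{|I|=\ell}f(I),\qquad d_\ell=m_\ell-m_{\ell-1},
$$
where $I$ runs over windows. We prove by induction that $d_\ell\le\eta\ell(\ell-1)/2$ for $1\le\ell\le n$. Note that all these bounds are at most $\delta$, and that $d_1=0$.

Let the bound hold for $d_1,\dots,d_\ell$, where $\ell\le S$. Take a window $I$ of length $\ell$ with $f(I)=m_\ell$. Then $f(I)\le\delta\ell$, so $I$ is inner. Translations contribute non-negative terms to \eqref{win} by the choice of $I$. So do breaks, because
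$$
f(I_k)=m_\ell-f(I\setminus I_k)\le m_\ell-m_{\ell-|I_k|}\le\delta|I_k|<f(I_k+k).
$$
By \eqref{unit} and $c_1+c_{-1}=1$, the unit jumps contribute at least $m_{\ell+1}+m_{\ell-1}-2m_\ell$. Therefore
$$
d_{\ell+1}-d_\ell\le(Qf)(I)\le\eta\ell,
$$
which completes the induction. Now $f(\X)=m_n\le\delta n$. This is a contradiction, since $\X$ is an end window. \hfill$\Box$

\begin{lemma}\label{two}
Let $f$ be real, $\|Qf\|_\infty\le\eta$ and $\delta\ge0$. Let there exist end windows $W_-$ and $W_+$ such that
$$
f(W_-)\le|W_-|(\min f+\delta),\qquad f(W_+)\ge|W_+|(\max f-\delta).
$$
Then $\osc f\le(2S+3)\delta+\eta S(S+1)$.
\end{lemma}

\noindent{\bf Proof.} Let $\min f=0$ and $\max f=M$. Then $f\le n\delta$ on $W_-$ and $f\ge M-n\delta$ on $W_+$. If the two windows meet, then $M\le2n\delta$ and we are done. Otherwise we may assume that $0\in W_-$ and $S\in W_+$, because the reflection $x\mapsto S-x$ only interchanges $a_k$ and $b_k$. Choose $z_\pm\in W_\pm$ with $f(z_-)\le\delta$ and $f(z_+)\ge M-\delta$.

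Fix $\kappa>2\eta$ and define an increasing function $\psi$ by
$$
\psi(0)=0,\qquad \psi(j)-\psi(j-1)=\delta+\kappa(n-j),\quad 1\le j\le S.
$$
Put $D=\max_{x\le y}\left(f(y)-f(x)-\psi(y-x)\right)$. We claim that $D\le n\delta$. Suppose not. Then the maximum is attained at a pair with $j=y-x\ge1$, and
\begin{equation}
f(x)\le M-D-\psi(j),\qquad f(y)\ge D+\psi(j). \label{xy}
\end{equation}
Write $Qf(y)-Qf(x)=\sum_kc_k\Delta_k$, where $\Delta_k=0$ if the jump $k$ is possible from neither state.

{\it The jump $k$ is possible from both states.} Then
$$
\Delta_k=[f(y+k)-f(x+k)]-[f(y)-f(x)]\le0.
$$
For $k=\pm1$ we have, moreover,
\begin{align*}
\Delta_k&=[f(y+k)-f(x)]+[f(y)-f(x+k)]-2[f(y)-f(x)]\\
&\le\psi(j+1)+\psi(j-1)-2\psi(j)=-\kappa.
\end{align*}

{\it The jump $k$ is possible from $x$ only.} Then $x'=x+k$ satisfies $S-x'\le j-1$, and $\Delta_k=f(x)-f(x')$. If $x'\in W_+$, then $f(x')\ge M-n\delta>M-D$, and \eqref{xy} gives $\Delta_k\le-\psi(j)\le-\kappa$. If $x'\notin W_+$, then $0<z_+-x'\le j-1$. Hence $f(x')\ge M-\delta-D-\psi(j-1)$, and \eqref{xy} gives
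$$
\Delta_k\le\delta+\psi(j-1)-\psi(j)\le-\kappa.
$$

{\it The jump $k$ is possible from $y$ only.} Then $y'=y+k\le j-1$ and $\Delta_k=f(y')-f(y)$. Either $y'\in W_-$ and $f(y')\le n\delta<D$, or $0<y'-z_-\le j-1$ and $f(y')\le\delta+D+\psi(j-1)$. In both cases $\Delta_k\le-\kappa$ by \eqref{xy}.

Since $x<y$, each unit jump is possible from at least one of the two states. Thus $\Delta_{\pm1}\le-\kappa$ and all other $\Delta_k\le0$. It follows that $Qf(y)-Qf(x)\le-\kappa<-2\eta$, which is impossible. The claim is proved, and it yields
$$
M-2\delta\le f(z_+)-f(z_-)\le n\delta+\psi(S)=(2S+1)\delta+\kappa S(S+1)/2.
$$
It remains to let $\kappa\downarrow2\eta$. \hfill$\Box$

\begin{theorem}\label{osc}
Let $X(t)$ have the intensities \eqref{class} with $\nu>0$. Then for every complex function $\varphi$ on $\X$
\begin{equation}
\osc\varphi\le\frac{2(S+1)^3}{\nu}\,\osc Q\varphi. \label{ell}
\end{equation}
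\end{theorem}

\noindent{\bf Proof.} Choose $\theta$ so that $f={\rm Re}(e^{i\theta}\varphi)$ has $\osc f=\osc\varphi$. The function $Qf$ is non-negative at a minimum of $f$ and non-positive at a maximum. Hence $\eta=\|Qf\|_\infty\le\osc Qf\le\osc Q\varphi$. Lemma~\ref{end}, applied to $f$ and $-f$, and Lemma~\ref{two} give
$$
\osc f\le\eta S(S+1)(2S+5)/2\le2n^3\eta. \eqno\Box
$$

For monotone intensities Lemma~\ref{end} is not needed, and one power of $S$ is saved.

\begin{corollary}\label{mono}
If $\nu>0$ and both $a_k$ and $b_k$ are non-increasing in $k$, then $\alpha^*\ge\nu/(S(S+1))$.
\end{corollary}

\noindent{\bf Proof.} The matrix $B^*$ is essentially non-negative \cite[Section~2.4]{Three}, and $Q$ acts on the increments $f(x)-f(x-1)$ as the transpose of $B^*$. By the Perron--Frobenius theorem there is a non-decreasing, non-constant $f$ such that $Qf+\alpha^*f$ is constant. As above, $\|Qf\|_\infty\le\osc Qf=\alpha^*\osc f$. Apply Lemma~\ref{two} with $W_-=\{0\}$, $W_+=\{S\}$ and $\delta=0$. \hfill$\Box$

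\section{Upper bounds using differential inequalities for window sums}

Theorem~\ref{osc} keeps the non-trivial eigenvalues of $Q$ away from zero, but not away from the imaginary axis. Bounds of this kind control only time averages (compare \cite{Chat}). To exclude slowly damped oscillations we compare the window sums with a solution of the heat equation, in which the length of the window is the space variable.

Fix an integer $L\ge2$ and put $\tau=L^2$. Let $Y(t)$ be the random walk on the integers which makes the jumps $+1$ and $-1$ with intensity $1$ each. Let $\zeta$ be the time at which it hits $\{0,L\}$, and put $G=\{\zeta\le\tau,\ Y(\zeta)=L\}$. If $Y(0)=1$, then $P_1\{Y(\zeta)=L\}=1/L$ and $E_1\zeta=(L-1)/2$. So Markov's inequality gives
\begin{equation}
P_1(G)\ge\frac1{2L}. \label{ruin}
\end{equation}

\begin{lemma}\label{heat}
Let $u(t,x)\ge0$ be continuously differentiable in $t\in[0,\tau]$ and satisfy
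$$
\partial_tu\ge Qu,\qquad u(t,0)\ge r,\qquad u(t,S)\ge r.
$$
Let $R(t)$ be a continuous function such that $0\le R(t)\le r$ and $R(t)\le u(t,I)$ for all windows $I$ of length $L$ (if there are any). Then
$$
\min_xu(\tau,x)\ge E_1\left[R(\tau-\zeta);\,G\right].
$$
\end{lemma}

\noindent{\bf Proof.} For $0\le\ell\le L$ put $w(t,\ell)=E_\ell\left[R(t-\zeta);\ \zeta\le t,\ Y(\zeta)=L\right]$. Then $0\le w\le r$, $w(t,0)=0$ and $w(t,L)=R(t)$. For $0<\ell<L$ we have $w(0,\ell)=0$ and
$$
\partial_tw(t,\ell)=w(t,\ell+1)+w(t,\ell-1)-2w(t,\ell).
$$
Fix $\eps>0$. For windows of length at most $L$ put
$$
Z(t,I)=u(t,I)-w(t,|I|)+\eps(1+t).
$$
This function is positive at $t=0$. It is positive for all $t$ if $I$ is empty, is an end window or has length $L$.

Suppose that $Z$ vanishes for the first time at $(t,I)$. Then $I$ is inner, $|I|<L$ and $u(t,I)<r$. Apply \eqref{win} to $u(t,\cdot)$. Translations give non-negative terms, because $Z(t,I+k)\ge0=Z(t,I)$. Breaks give non-negative terms, because $u(t,I_k)\le u(t,I)<r\le u(t,I_k+k)$. By \eqref{unit} and $Z(t,\cdot)\ge0$, the unit jumps give at least $\partial_tw(t,|I|)$. Hence $\partial_tZ(t,I)\ge\eps$, which is impossible at the first zero. Thus $Z>0$. Take $|I|=1$ and let $\eps\to0$. \hfill$\Box$

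\medskip

The idea of the next lemma is as follows. A weakly damped oscillation has to pass through all phases. By Lemma~\ref{heat}, a fixed proportion of the phases would then each occupy a long window, and $\X$ is too small for that.

\begin{lemma}\label{rot}
For every real $\omega$ with $|\omega|\ge1/(4n^3)$ and every complex function $\varphi$
$$
\|(Q-i\omega)\varphi\|_\infty\ge\frac{|\omega|^{1/3}}{12000\,n^2}\,\|\varphi\|_\infty.
$$
\end{lemma}

\noindent{\bf Proof.} We may assume that $\omega>0$ and $\|\varphi\|_\infty=1$. Put $\eps=\|(Q-i\omega)\varphi\|_\infty$ and $\sigma=2\pi\eps/\omega$. Suppose that
\begin{equation}
\eps<\frac{\omega^{1/3}}{12000\,n^2}. \label{contra}
\end{equation}
Then $\sigma<2\pi\cdot4^{2/3}/12000<1/4$.

{\it Step 1: all phases occur.} For $\theta$ on the circle $\mathbb R/2\pi\mathbb Z$ put
$$
f_\theta={\rm Re}(e^{i\theta}\varphi),\qquad h(\theta)=\max_xf_\theta(x),\qquad u_\theta(t,x)=h(\theta)+\eps t-f_{\theta+\omega t}(x).
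$$
We have $u_\theta(0,\cdot)\ge0$ and
$$
\partial_tu_\theta-Qu_\theta=\eps+{\rm Re}\left(e^{i(\theta+\omega t)}(Q-i\omega)\varphi\right)\ge0.
$$
Since $e^{tQ}$ has non-negative entries, $u_\theta\ge0$ for all $t\ge0$. In other words,
\begin{equation}
h(\theta+\omega t)\le h(\theta)+\eps t. \label{hgrow}
\end{equation}
The maximum of $h$ equals $1$, so \eqref{hgrow} with $t\le2\pi/\omega$ gives $h\ge1-\sigma$ everywhere.

For a fixed state $x$ and $0\le\delta<1$, the set $\{\theta:\ f_\theta(x)\ge1-\delta\}$ lies in an arc of length
\begin{equation}
2\arccos(1-\delta)\le\pi\sqrt\delta. \label{arc}
\end{equation}
For $\delta=\sigma$ these $n$ arcs cover the circle. Hence $n\sqrt\sigma\ge2$, that is, $\eps\ge2\omega/(\pi n^2)$. Together with \eqref{contra} this gives $\omega<1$, and so
\begin{equation}
\eps<\frac1{12000\,n^2}. \label{small}
\end{equation}
Choose $L=\lceil21n\sqrt\sigma\,\rceil$ and $\tau=L^2$. Then
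\begin{equation}
42\le L\le22n\sqrt\sigma,\qquad \omega\tau\le968\pi n^2\eps<\pi/6. \label{L}
\end{equation}

{\it Step 2: few phases occupy a window of length $L$.} Put
$$
\rho(\theta)=\min\Bigl\{\tfrac14,\ \min_{|I|=L}\sum_{x\in I}\bigl(h(\theta)-f_\theta(x)\bigr)\Bigr\},\qquad \rho_0=\min\{\tfrac14,\,L\sigma\},
$$
with $\rho\equiv\frac14$ if $L>n$. If $\rho(\theta)<\rho_0$, then at least $L/2$ states satisfy $h(\theta)-f_\theta(x)<2\sigma$, and hence $f_\theta(x)\ge1-3\sigma$. Integrate the number of such states over $\theta$ and use \eqref{arc}. This shows that the set $\{\rho<\rho_0\}$ has measure at most
\begin{equation}
\frac2L\,n\pi\sqrt{3\sigma}\le\frac{2\sqrt3\,\pi}{21}<\frac\pi6. \label{bad}
\end{equation}

{\it Step 3: averaging over the phase.} Let $\Theta$ be the set of those $\theta$ for which $f_{\theta+\omega t}(0)\le\frac12$ and $f_{\theta+\omega t}(S)\le\frac12$ for all $t\in[0,\tau]$. By \eqref{L}, its complement is covered by two arcs of length $2\pi/3+\pi/6$. So $\Theta$ has measure at least $\pi/3$.

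For $\theta\in\Theta$ the values of $u_\theta$ at $0$ and $S$ are at least $1-\sigma-\frac12\ge\frac14$ on $[0,\tau]$. By \eqref{hgrow} we also have $u_\theta(t,x)\ge h(\theta+\omega t)-f_{\theta+\omega t}(x)$. Thus Lemma~\ref{heat} applies with $r=\frac14$ and $R(t)=\rho(\theta+\omega t)$, and gives
$$
h(\theta)+\eps\tau-h(\theta+\omega\tau)\ge E_1\left[\rho\bigl(\theta+\omega(\tau-\zeta)\bigr);\,G\right],\qquad\theta\in\Theta.
$$
The left-hand side is non-negative on the whole circle, and its integral over the circle equals $2\pi\eps\tau$. By \eqref{bad}, the integral of $\rho$ over any rotation of $\Theta$ is at least $\pi\rho_0/6$. Fubini's theorem and \eqref{ruin} now yield
$$
2\pi\eps L^2\ge\frac1{2L}\cdot\frac{\pi\rho_0}6,\qquad\mbox{that is,}\qquad \eps\ge\frac{\rho_0}{24L^3}.
$$
If $\rho_0=L\sigma$, then $\eps\ge1/(24\cdot22^2n^2)=1/(11616\,n^2)$, which contradicts \eqref{small}. If $\rho_0=\frac14$, then by \eqref{L} and $\sigma\le\frac14$
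$$
1\le96\,\eps L^3\le24\cdot22^3n^3\eps\sqrt\sigma\le88^3n^3\eps^{3/2}\omega^{-1/2}.
$$
Hence $\eps\ge\omega^{1/3}/(7744\,n^2)$, which contradicts \eqref{contra}. \hfill$\Box$

\begin{theorem}\label{main}
Let $X(t)$ be a homogeneous chain on $\{0,\dots,S\}$ with the intensities \eqref{class}, and let $\nu=a_1+b_1>0$. Put $t_0=C(S+1)^3/\nu$, where $C=2\cdot10^6$. Then for any two initial distributions and any $t\ge0$
\begin{equation}
\|\vp^*(t)-\vp^{**}(t)\|\le2^{-\lfloor t/t_0\rfloor}\,\|\vp^*(0)-\vp^{**}(0)\|. \label{mainb}
\end{equation}
In particular, the stationary distribution $\boldsymbol\pi$ is unique, $t^*\le t_0$ and $\alpha^*\ge(\ln2)/t_0$.
\end{theorem}

\noindent{\bf Proof.} Consider $Q$ as an operator on complex functions modulo constants, with the norm $\osc$. Denote the operator norm by $\|\cdot\|_o$ and put $\omega_0=1/(4n^3)$. By Theorem~\ref{osc} and the triangle inequality,
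$$
\|(i\omega-Q)^{-1}\|_o\le4n^3,\qquad|\omega|\le\omega_0.
$$
Let $|\omega|\ge\omega_0$. Add to $\varphi$ such a constant that $(Q-i\omega)\varphi$ vanishes at the state $0$. Then $\|(Q-i\omega)\varphi\|_\infty\le\osc\,(Q-i\omega)\varphi$. Since $\osc\varphi\le2\|\varphi\|_\infty$, Lemma~\ref{rot} gives
$$
\|(i\omega-Q)^{-1}\|_o\le24000\,n^2|\omega|^{-1/3},\qquad|\omega|\ge\omega_0.
$$
In particular, there are no eigenvalues on the imaginary axis. As $\|e^{tQ}\|_o\le1$, all the eigenvalues have negative real parts. Hence the function equal to $t^3e^{tQ}$ for $t\ge0$ and to zero for $t<0$ has the Fourier transform $6(i\omega-Q)^{-4}$. By the inversion formula,
\begin{align*}
t^3\|e^{tQ}\|_o&\le\frac3\pi\int_{-\infty}^\infty\|(i\omega-Q)^{-1}\|_o^4\,d\omega\\
&\le\left(128+6\cdot4^{1/3}\cdot24000^4\right)n^9\le4\cdot10^{18}n^9.
\end{align*}
Thus $\|e^{t_0Q}\|_o\le\frac12$. Let $f$ be the vector of the signs of $\vy(t_0)$, so that $\osc f\le2$. Since $\vy(0)$ has zero sum,
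$$
\|\vy(t_0)\|=\sum_xy_x(0)\,(e^{t_0Q}f)(x)\le\tfrac12\|\vy(0)\|\osc(e^{t_0Q}f)\le\tfrac12\|\vy(0)\|.
$$
So $t^*\le t_0$, and the remaining statements follow from \eqref{half}. \hfill$\Box$

\medskip

A bound on the rate of convergence gives a stability bound in the usual way (see \cite{Mit}). We record two consequences for inhomogeneous chains with locally integrable intensities.

\begin{corollary}
{\rm(a)} Under the assumptions of Theorem~\ref{main}, let $\tilde\vp(t)$ be the distribution of any chain on $\X$ whose transposed intensity matrix satisfies $\|\tilde A(t)-A\|\le\eps$ for all $t$. Then
$$
\|\tilde\vp(t)-\boldsymbol\pi\|\le2\cdot2^{-\lfloor t/t_0\rfloor}+2t_0\eps.
$$
{\rm(b)} Let a chain on $\X$ have the intensities \eqref{class} with $a_k=a_k(t)$, $b_k=b_k(t)$. Let $[0,t]$ contain $m$ disjoint intervals, on each of which all intensities are constant multiples of one function and $\int(a_1(s)+b_1(s))\,ds\ge C(S+1)^3$. Then $\|\vy(t)\|\le2^{-m}\|\vy(0)\|$.
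\end{corollary}

\noindent{\bf Proof.} For (a), write
$$
\tilde\vp(t)-\boldsymbol\pi=e^{tA}(\tilde\vp(0)-\boldsymbol\pi)+\int_0^te^{(t-s)A}(\tilde A(s)-A)\tilde\vp(s)\,ds.
$$
The vector $(\tilde A(s)-A)\tilde\vp(s)$ has zero sum and norm at most $\eps$, so \eqref{mainb} applies. For (b), a change of time makes the chain homogeneous on each of the $m$ intervals, and outside them $\|\vy\|$ does not increase. \hfill$\Box$

\section{Sharpness of the cubic bound}

\begin{theorem}\label{sharp}
There is an absolute constant $C'$ such that for every $S\ge1$ some chain with the intensities \eqref{class} and $a_1=b_1=1$ has $\alpha^*\le C'/S^3$, and hence $t^*\ge(\ln2)S^3/C'$.
\end{theorem}

In the example below, very intensive large batches create a trap, which is a short loop through $S$ and $0$. Away from the trap the chain is a symmetric walk in a middle zone of length of order $S$. It needs a time of order $S^2$ to approach an edge of the zone. From there it is sent back, except with a probability of order $1/S$.

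\medskip

\noindent{\bf Proof.} For $S<600$ the $M/M/1/S$ queue will do if $C'$ is large. Let $S\ge600$ and $N=\lfloor S/60\rfloor$. Write $\ol y$ for the state $S-y$. An arrival of size $S-s$ is possible at $x$ when $x\le s$, and leads to $\ol{s-x}$. A service of size $S-s$ is possible at $\ol y$ when $y\le s$, and leads to $s-y$.

{\it Step 1: the intensities.} Besides $a_1=b_1=1$, the non-zero intensities are the following.
\begin{itemize}
\item {\it Fast arrivals} have the sizes $S-s$, where $2N\le s\le4N+1$ or $s=18N$. {\it Fast services} have the sizes $S-s$, where $s\in\{0,12N,34N\}$. In each of the two families the intensities, in the order of increasing size, are $K,K^3,K^5,\dots$, where $K$ is a large parameter.
\item {\it Slow arrivals} have the sizes $S-18N-i$, and {\it slow services} have the sizes $S-34N-i$, where $1\le i\le N$. Both have the intensity
$$
r_i=1000\,(g_i^2-g_{i+1}^2),\qquad g_i=\frac1{i+9}.
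$$
\end{itemize}
No fast jump is possible in the middle zone $\M=\{x:\ 18N<x<S-34N\}$. At any other state fast jumps are possible in exactly one direction, and we call the largest of them {\it dominant}. As $K\to\infty$ with $S$ fixed, the mean holding time at such a state is $O(1/K)$, and the dominant jump is taken with probability $1-O(1/K)$. If at least two fast jumps are possible, both error terms are $O(1/K^2)$.

Put $x_*=10N$. The dominant jumps form the loop
\begin{equation}
x_*\to\ol{8N}\to4N\to S\to0\to\ol{2N}\to x_*. \label{loop}
\end{equation}
The following routes of dominant jumps lead to this loop:
\begin{equation}
\begin{gathered}
x_*\pm1\to\ol{8N\mp1}\to4N\pm1\to S,\\
\ol{8N+i}\to4N-i\to S\quad(1\le i\le N),\\
18N\to S,\qquad \ol{34N}\to0,\qquad 1\to\ol{2N-1}\to x_*+1.
\end{gathered} \label{in}
\end{equation}
The other states near the two ends are led to $\M$:
\begin{equation}
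\begin{gathered}
\ol j\to12N-j\to\ol{6N+j}\to6N-j\to\ol{12N+j}\to22N-j,\\
j\to\ol{2N-j}\to10N+j\to\ol{8N-j}\to4N+j\to\ol{14N-j}\to20N+j.
\end{gathered} \label{out}
\end{equation}
Here $1\le j\le N$ in the first line and $2\le j\le N$ in the second.

{\it Step 2: the reduced chain.} Define a chain on $\M\cup\{x_*\}$ with the intensity matrix $\hat Q$ as follows. The state $x_*$ is absorbing. From $\M$ the chain jumps as $X(t)$ does, and a jump out of $\M$ is instantly continued by dominant jumps until $\M\cup\{x_*\}$ is reached.

Label the state $18N+e$ of $\M$ by $e$, where $0<e<H$ and $H=S-52N\ge8N$. By \eqref{loop}--\eqref{out} the transitions are these.
\begin{itemize}
\item The unit jumps have intensity $1$ each, and a step to the label $0$ or $H$ leads to $x_*$.
\item The slow arrival with index $i$ is possible when $i\ge e$. It lands at $\ol{i-e}$, and leads to $x_*$ only if $i=e$.
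\item The slow service with index $i$ is possible when $i\ge H-e$. It lands at $i-(H-e)$, and leads to $x_*$ only if this number is $0$ or $1$.
\item All the other slow jumps lead to labels in $[2N,4N]$.
\end{itemize}

Consider the Lyapunov function $V(x_*)=1$, $V(e)=6(g_e+g_{H-e})$. Then $V\le0.7$ on $\M$ and $V\le6/N$ on $[2N,4N]$. Fix $e$ and put $d=\min(e,H-e)$, $g=g_d$. For $i\ge1$ we have $g_{i+1}+g_{i-1}-2g_i\le3g_i^3$. Absorption by a unit jump is possible only for $d=1$, and it adds at most $1=1000g_1^3$. Since $H-d\ge4N$, the unit jumps contribute to $\hat QV(e)$ at most
$$
1018g^3+N^{-3}.
$$
If $d>N$, there are no other jumps, and $\hat QV(e)\le1019N^{-3}$.

Let $d\le N$. The total intensity of the slow jumps is $1000(g^2-g_{N+1}^2)$, which lies between $1000(g^2-N^{-2})$ and $1000g^2$. Those leading to $x_*$ have total intensity at most $1000(g_d^2-g_{d+2}^2)\le4000g^3$. Since $V(e)\ge6g$, the slow jumps contribute at most
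$$
4000g^3+1000g^2\cdot\frac6N-1000(g^2-N^{-2})\cdot6g.
$$
With $\xi=Ng$ we obtain
$$
\hat QV(e)\le N^{-3}\left(-982\xi^3+6000\xi^2+6000\xi+1\right).
$$
The polynomial is bounded from above for $\xi\ge0$. So $\hat QV\le C_1N^{-3}$ on $\M$, with an absolute constant $C_1$.

The function $v=1-V$ vanishes at $x_*$. On $\M$ it satisfies $v\ge0.3$ and hence $\hat Qv\ge-4C_1N^{-3}v$. Therefore the Perron eigenvalue $-\lambda$ of the $\M\times\M$ block of $\hat Q$ satisfies
\begin{equation}
0<\lambda\le4C_1N^{-3}. \label{lam}
\end{equation}
Here $\lambda>0$ because $x_*$ can be reached from every state of $\M$.

{\it Step 3: the limit $K\to\infty$.} Consider the stochastic matrix
$$
U_K=({\rm Id}-Q)^{-1}=\int_0^\infty e^{-t}e^{tQ}\,dt.
$$
Let $q=K+O(1)$ be the total intensity of the jumps from $x_*$, and let $\chi$ be the time between leaving $x_*$ and returning to it. By the strong Markov property,
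$$
U_K(x_*,x_*)=\frac1{1+q\,(1-Ee^{-\chi})}.
$$
At each of the five other states of the loop \eqref{loop} at least two fast jumps are possible. So the conditional mean of $1-e^{-\chi}$, given that $x_*$ is left by the fast jump, is $O(K^{-2})$. The remaining jumps from $x_*$ have total probability $O(1/K)$. They lead to $x_*\pm1$ or to $\ol{8N+i}$ with $1\le i\le N$. By \eqref{in}, the conditional mean of $1-e^{-\chi}$ is then $O(1/K)$. Thus $1-Ee^{-\chi}=O(K^{-2})$, and $U_K(x_*,x_*)\to1$.

Let $U$ be the limit of $U_K$ along a sequence $K\to\infty$. Its row $U(x_*,\cdot)$ is the unit mass at $x_*$. For $z\notin\M$, divide the row $z$ of the identity $({\rm Id}-Q)U_K={\rm Id}$ by the intensity of the dominant jump $z\to z'$. In the limit we get $U(z,\cdot)=U(z',\cdot)$. The rows of $Q$ indexed by $\M$ do not depend on $K$. So the same identity shows that the rows of $U$ indexed by $\M\cup\{x_*\}$ are those of $({\rm Id}-\hat Q)^{-1}$, completed by zeros.

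Hence $U$ is block triangular and has the eigenvalue $1/(1+\lambda)$. By the continuity of eigenvalues, $Q$ has an eigenvalue which tends to $-\lambda\ne0$ along the sequence. For a suitable finite $K$ we get from \eqref{lam} that $\alpha^*\le2\lambda\le8C_1N^{-3}$. Since $N\ge S/66$, the bound for $\alpha^*$ is proved. The bound for $t^*$ follows from \eqref{half}. \hfill$\Box$

\section{Conclusion}

For finite homogeneous queues with state-independent batch intensities and $a_1+b_1>0$, one method covers all choices of the intensities. Both the worst-case halving time and the worst-case inverse decay parameter have the order $S^3/(a_1+b_1)$. The constants have not been optimized and are too large for numerical work. The proofs use homogeneity, and no bound is claimed for arbitrary time-dependent intensities. The extremal example has batches comparable with the capacity in both directions. We do not know whether the exponent drops to $2$ when batches occur in one direction only, or when their sizes are a small fraction of $S$.

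\end{document}
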